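# A short proof of asymptotic normality in high-dimensional instrumental variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Gold, Lederer and Tao that the one-step update of a two-stage estimator is asymptotically normal in high-dimensional instrumental variables regression. We prove the theorem with one moment bound and one Taylor expansion. The proof treats Gaussian and non-Gaussian noise together and shows that two hypotheses are redundant. We also determine which parts of the theorem survive without the model's standing tail assumption on the instruments. Finally, we give a short verification of the hypotheses for the two-stage Lasso, under weaker sparsity conditions than the original ones.

*Keywords:* High-dimensional inference, instrumental variables, one-step update.

## 1. Introduction

### 1.1. Overview

De-biasing turns a regularized estimator into one whose components have Gaussian limits [12, 16, 18]. Gold, Lederer and Tao [11] carried this idea over to the linear instrumental variables model
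$$y=X\beta+u,\qquad X=ZA+V,$$
where the regressors $X$ may be correlated with $u$, the instruments $Z$ are exogenous, and both matrices may have more columns than rows.

Their main theorem [11, Theorem 3.4] states that a standardized component of the one-step update is asymptotically standard normal whenever four remainder terms vanish. Its proof introduces a random normalization and treats Gaussian and non-Gaussian noise separately. In the second case it checks Lindeberg's condition through several truncations. It then removes the normalization.

None of these steps is needed. With the deterministic normalization, the leading term is a sum of i.i.d. variables, each the product of a sub-Gaussian factor and a factor with more than two moments. Hölder's inequality gives the product more than two moments, and the limit follows.

### 1.2. Our contributions

Our primary contribution is this proof of the main theorem, restated here as Theorem 3.2. The whole proof is in Sections A.1 and A.2 and uses no result of [11]. It needs neither the hypothesis on the empirical Gram matrix nor the truncation hypothesis.

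A second contribution concerns the scope of the theorem. The paper [11] assumes sub-Gaussian instruments throughout but does not repeat this in the theorem. Proposition 3.3 covers the reading in which the assumption is absent. The Gaussian case remains true, and so does the general case if the moment bound on the noise is conditional on the instruments. With an unconditional bound, the statement is false. Our use of a tail assumption is therefore not a loss of strength.

A third contribution is a short proof that the remainders vanish for the two-stage Lasso. It rests on the first-stage optimality conditions, which bound the effect of replacing $X$ by its prediction without any sparsity factor. For an exactly sparse precision matrix, it suffices that
$$(s_A+s_\beta+s_\Theta)\log p_z=o(\sqrt n),$$
where $p_z$ is the number of instruments and $s_A,s_\beta,s_\Theta$ are the sparsities of the two stages and of the precision matrix. The analysis in [11] requires $s_A^2s_\beta\log p_z=o(\sqrt n)$ and leaves open whether this can be relaxed.

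### 1.3. Related work

The model, the estimator, its decomposition and the statement of Theorem 3.2 are due to [11]. We know of no other proof of the theorem in this generality. The closest later result is that of [14], who treat an additive first stage with Gaussian noise. Normal limits for different estimators are given by [5], by [8], who assume more than eight moments of the noise, and by [2], who reach the scaling $s\log p=o(\sqrt n)$ with orthogonal moment conditions. Error bounds for the two-stage Lasso appear in [13, 19].

Our tools are classical. The limit argument is Lyapunov's [4, Theorem 27.3], and it is the usual route in related problems such as [1]. Proposition 3.3(ii) uses Raikov's idea that convergence of a sum of squares implies a Lindeberg-type condition; see [10].

In Section 4, the first-stage bound is the standard compatibility argument [3, 6], and the bound for the precision matrix is a shortened form of the one in [7]. Optimality conditions are used in a similar way for the nodewise Lasso in [16]. Passing through the sup-norm to bound an estimation error is familiar from [9, 15]. We prove every bound of this kind that we use.

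### 1.4. Organization

Section 2 describes the model, Section 3 states the main theorem, and Section 4 treats the two-stage Lasso. The Appendix contains the proofs.

### 1.5. Basic notation and preliminaries

For a matrix $M$, we write $\|M\|_\infty$ for its largest absolute entry and $\|M\|_{L_1}$ for the largest $\ell_1$ norm of a column. Thus $\|Mb\|_1\le\|M\|_{L_1}\|b\|_1$ and $\|M^\top N\|_\infty\le\|M\|_{L_1}\|N\|_\infty$. Superscripts index columns, $e_j$ is the $j$th basis vector, and $\delta_S$ is the restriction of $\delta$ to $S$.

All quantities, including the index $j$, may depend on $n$ unless they are called constants. The symbol $\leadsto$ denotes weak convergence, $\lesssim$ denotes inequality up to a constant factor, and "w.p.a.1" means with probability approaching one.

For $m\in\{1,2\}$, let $\|\xi\|_{\psi_m}=\inf\{t>0: \mathrm E\exp(|\xi/t|^m)\le2\}$. The sub-Gaussian norm of a random vector $z$ is $\|z\|_{\psi_2}=\sup_{\|b\|_2=1}\|\langle b,z\rangle\|_{\psi_2}$. A bound on $\|\xi\|_{\psi_2}$ bounds every moment of $\xi$.

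Taylor's formula gives $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le\min(x^2,|x|^3)$ for real $x$. Hence
$$|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le|x|^\kappa\qquad\text{for all }\kappa\in[2,3].\tag{1.1}$$

## 2. Two-stage estimation

### 2.1. Model

For $i=1,\dots,n$, we observe $y_i\in\mathbb R$, $x_i\in\mathbb R^{p_x}$ and $z_i\in\mathbb R^{p_z}$, where $p_x\le p_z$ and
$$y_i=x_i^\top\beta+u_i,\qquad x_i=A^\top z_i+v_i,\qquad \mathrm E[u_i|z_i]=0,\qquad \mathrm E[v_i|z_i]=0.$$
The matrices $X,Z,V$ and $D=ZA$ have rows $x_i,z_i,v_i$ and $d_i=A^\top z_i$. Put
$$\Sigma_z=\mathrm E[z_iz_i^\top],\quad\hat\Sigma_z=Z^\top Z/n,\quad\Sigma_d=\mathrm E[d_id_i^\top],\quad\bar\Sigma_d=D^\top D/n.$$
The matrix $\Sigma_d$ is invertible, and $\Theta=\Sigma_d^{-1}$ has rows $\theta_j$. The next two assumptions are the standing Assumptions 2.1 and 2.2 of [11].

**Assumption 2.1 (Parameters).** There are positive constants $m_A,m_\beta$ with $\|A\|_{L_1}\le m_A$ and $\|\beta\|_1\le m_\beta$.

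**Assumption 2.2 (Instruments).** The $z_i$ are i.i.d. and centered, and $\|z_i\|_{\psi_2}\le\tau_z$ for a constant $\tau_z$.

Sub-Gaussian noise, which is also a standing assumption in [11], is needed only in Section 4.

### 2.2. Generic two-stage estimators

Let $\hat A$, $\hat\beta$ and $\hat\Theta$ be arbitrary estimators of $A$, $\beta$ and $\Theta$. We write $\hat D=Z\hat A$ and $\hat\Sigma_d=\hat D^\top\hat D/n$, and we denote the rows of $\hat\Theta$ by $\hat\theta_j$.

## 3. Main result

### 3.1. One-step with endogeneity

The one-step update of $\hat\beta$ is
$$\tilde\beta=\hat\beta+\hat\Theta\hat D^\top(y-X\hat\beta)/n.$$

**Lemma 3.1 (Decomposition).** We have $\sqrt n(\tilde\beta-\beta)=\Theta D^\top u/\sqrt n+f_1+f_2+f_3+f_4$, where
$$\begin{aligned}f_1&=(\hat\Theta-\Theta)D^\top u/\sqrt n,& f_2&=\hat\Theta(\hat D-D)^\top u/\sqrt n,\\ f_3&=\hat\Theta\hat D^\top(X-\hat D)(\beta-\hat\beta)/\sqrt n,& f_4&=\sqrt n(\hat\Theta\hat\Sigma_d-I)(\beta-\hat\beta).\end{aligned}$$

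### 3.2. Asymptotic normality

Define the scale factor by $\omega_j^2=\mathrm E[\langle\theta_j,d_i\rangle^2u_i^2]$. The following is [11, Theorem 3.4], with the same numbering of conditions. Only the last sentence is added.

**Theorem 3.2 (Weak limits).** In the model of Section 2.1, including Assumptions 2.1 and 2.2, suppose that

1. $\|\bar\Sigma_d-\Sigma_d\|_\infty=o_{\mathrm P}(1)$;
2. $\|f_\ell\|_\infty=o_{\mathrm P}(1)$ for $\ell=1,\dots,4$;
3. $\min_j\Theta_{jj}>\vartheta$ for a constant $\vartheta>0$;
4. $\max_j\|\theta_j\|_1\le m_\Theta$ for a constant $m_\Theta$.

Suppose also that one of the following holds, with $\sigma$ bounded away from zero and infinity:

5. given $Z$, the $u_i$ are i.i.d. $\mathcal N(0,\sigma^2)$;
6. the pairs $(z_i,u_i)$ are i.i.d., $\mathrm E[u_i^2|z_i]=\sigma^2$, and there are constants $\zeta\in(0,1/2)$ and $\nu>0$ such that (a) $\mathrm P\{|\langle\theta_j,d_i\rangle|>n^\zeta\}=o(1)$ and (b) $\mathrm E|u_i|^{2+\nu}\lesssim\sigma^{2+\nu}$.

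Then
$$\sqrt n(\tilde\beta_j-\beta_j)/\omega_j\leadsto\mathcal N(0,1),$$
and the same is true with $\omega_j$ replaced by any $\hat\omega_j=\omega_j+o_{\mathrm P}(1)$. Conditions 1 and 6(a) can be omitted.

The next result explains the role of the standing assumptions. It is not used in the proof of the theorem.

**Proposition 3.3 (Instruments without a tail assumption).** Drop Assumptions 2.1 and 2.2, and suppose that Conditions 1–4 hold. Then the two weak limits in Theorem 3.2

* (i) hold under Condition 5;
* (ii) hold under Condition 6 if 6(b) takes the conditional form $\mathrm E[|u_i|^{2+\nu}|z_i]\lesssim\sigma^{2+\nu}$, and so in particular if $u_i$ is independent of $z_i$;
* (iii) can fail under Condition 6 as stated, even if Assumption 2.1 holds, the noise is uniformly sub-Gaussian, and $\hat\beta$ is the two-stage Lasso.

**Remark 3.4 (The original argument).** The proof in [11] under Condition 6 does not use the tails of the instruments, so by (iii) it cannot be complete. It applies the Lindeberg–Feller theorem to summands that share a random denominator, and it loses the weight $\langle\theta_j,d_i\rangle^2$ from the Lindeberg sum. Theorem 3.2 confirms the result in the model for which it was stated.

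## 4. Two-stage Lasso

This section verifies Condition 2 for the estimators of [11] and provides a consistent $\hat\omega_j$. Assumptions 2.1 and 2.2 are in force.

### 4.1. Two-stage estimator

The columns $\hat\alpha^k$ of $\hat A$ and the vector $\hat\beta$ are Lasso estimators, and the $\hat\theta_j$ solve the CLIME program of [7]:
$$\begin{aligned}\hat\alpha^k&\in\arg\min_a\big\{\|x^k-Za\|_2^2/(2n)+r_k\|a\|_1\big\},\\ \hat\beta&\in\arg\min_b\big\{\|y-\hat Db\|_2^2/(2n)+r_\beta\|b\|_1\big\},\\ \hat\theta_j&\in\arg\min_\theta\big\{\|\theta\|_1:\|\hat\Sigma_d\theta-e_j\|_\infty\le\mu\big\}.\end{aligned}$$
The tuning parameters are positive and may be random. Put
$$r=\max_kr_k,\qquad\lambda=\sqrt{(\log p_z)/n},\qquad\hat\omega_j=|\hat\Theta_{jj}|^{1/2}\|y-X\hat\beta\|_2/\sqrt n.$$

**Assumption 4.1 (Model regularity).**

* (a) The triples $(z_i,u_i,v_i)$ are independent, and the $u_i$ and $v_{ik}$ have uniformly bounded sub-Gaussian norms. Also $p_z\to\infty$ and $\lambda\to0$.
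* (b) Each column of $A$ has at most $s_A$ nonzero entries and $\beta$ has at most $s_\beta$, where $s_A,s_\beta\ge1$.
* (c) Condition 4 holds, and $\max_j\sum_k|\Theta_{jk}|^q\le s_\Theta$ for a constant $q\in[0,1)$, with $0^0=0$.
* (d) There is a constant $\phi>0$ such that, w.p.a.1, $\phi^2\|\delta_S\|_1^2\le s_A\,\delta^\top\hat\Sigma_z\delta$ for every support $S$ of a column of $A$ and every $\delta$ with $\|\delta_{S^c}\|_1\le3\|\delta_S\|_1$.

Part (d) is the first-stage compatibility condition. No such condition is imposed on $\hat D$. By Lemma C.1, there is a constant $c_0>0$ such that, w.p.a.1,
$$\max\big\{\|Z^\top V/n\|_\infty,\ \|Z^\top u/n\|_\infty,\ \|\hat\Sigma_z-\Sigma_z\|_\infty\big\}\le c_0\lambda.\tag{4.1}$$

**Assumption 4.2 (Tuning parameters).** There are constants $C$ and $\eta\in(0,1/2)$ such that, w.p.a.1,

* (a) $2c_0\lambda\le r_k\le C\lambda$ for all $k$;
* (b) $m_A(m_\beta r+c_0\lambda)\le(1-2\eta)r_\beta$;
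* (c) $\|\Theta\hat\Sigma_d-I\|_\infty\le\mu$.

Corollary 4.5 gives concrete choices.

### 4.2. Estimation error bounds

The first-stage optimality conditions imply
$$\|Z^\top(X-\hat D)/n\|_\infty\le r,\qquad\text{and hence}\qquad\|\hat D^\top(X-\hat D)/n\|_\infty\le\|\hat A\|_{L_1}r.\tag{4.2}$$
In [11], the residual $X-\hat D$ is instead split into $V$ and $Z(A-\hat A)$. That split produces many cross terms and costs a factor $s_A$. We keep the residual whole.

**Lemma 4.3 (Estimation errors).** Suppose that Assumptions 4.1 and 4.2 hold and that $s_A\lambda+s_\beta\mu=o_{\mathrm P}(1)$. Then, w.p.a.1,
$$\|\hat A-A\|_{L_1}\le\frac{2s_Ar}{\phi^2},\qquad\|\hat\beta-\beta\|_1\le\frac{8m_\Theta s_\beta r_\beta}{\eta},\qquad\max_j\|\hat\theta_j-\theta_j\|_1\le2s_\Theta(2m_\Theta\mu)^{1-q}.$$
The first bound needs only Assumptions 4.1 and 4.2(a).

### 4.3. Remainder terms and scale factors

**Lemma 4.4 (Negligibility of remainders).** Suppose that Assumptions 4.1 and 4.2 hold and that
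$$\sqrt n\,\big\{s_\Theta\mu^{1-q}\lambda+s_A\lambda^2+(\lambda+\mu)s_\beta r_\beta\big\}=o_{\mathrm P}(1).\tag{4.3}$$
Then Condition 2 holds. If $\mathrm E[u_i^2|z_i]=\sigma^2$ for all $i$, then also $\hat\omega_j=\omega_j+o_{\mathrm P}(1)$.

**Corollary 4.5 (Inference with the two-stage Lasso).** Suppose that Assumption 4.1, Condition 3, and one of Conditions 5 and 6 hold. Then $\sqrt n(\tilde\beta_j-\beta_j)/\hat\omega_j\leadsto\mathcal N(0,1)$ in each of the following cases.

(i) *The tuning of [11].* With $\hat\lambda=\|\hat\Sigma_z\|_\infty^{1/2}\lambda$ and $\epsilon=s_Ar/\phi^2$, the penalties are
$$r_k=c_k\hat\lambda,\qquad r_\beta=16\epsilon\|\hat\Sigma_z\|_\infty(4m_\beta\epsilon+m_A)+(4\epsilon+m_A)(m_\beta r+c_u\hat\lambda),$$
where the factors $c_k$ and $c_u$ are sufficiently large and uniformly bounded. Assumption 4.2(c) holds, and
$$s_\Theta\mu^{1-q}\sqrt{\log p_z}+s_As_\beta(\log p_z)/\sqrt n+\mu s_As_\beta\sqrt{\log p_z}=o_{\mathrm P}(1).$$

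(ii) *Tuning of order $\lambda$.* The parameters are $r_k=c_A\lambda$, $r_\beta=c_\beta\lambda$ and $\mu=c_\mu\lambda$, with constants
$$c_A\ge2c_0,\qquad c_\beta>m_A(m_\beta c_A+c_0),\qquad c_\mu\ge m_\Theta m_A(m_Ac_0+5c_A),$$
and
$$(s_A+s_\beta)(\log p_z)/\sqrt n+s_\Theta\lambda^{1-q}\sqrt{\log p_z}=o(1).$$

Assumption 4.2(c) and the growth condition in (i) both follow from the regularity conditions imposed in [11, Section 4.3]. For $q=0$, the growth condition in (ii) is the one announced in Section 1.2. As in [11], both tunings involve population constants.

## 5. Conclusion

The limit theorem of Gold, Lederer and Tao follows from a single moment bound once the leading term is normalized deterministically. For the two-stage Lasso, the first-stage optimality conditions shorten the analysis of the remainders. They also show that each sparsity level need only satisfy the condition familiar from de-biasing without endogeneity [12, 16].

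---

# Appendix: Proofs and requisite materials

## A. Materials required for Section 3

### A.1. Proof of Lemma 3.1

Since $y=X\beta+u$,
$$\tilde\beta-\beta=\hat\Theta\hat D^\top u/n+(\hat\Theta\hat D^\top X/n-I)(\beta-\hat\beta).$$
Substitute $\hat\Theta\hat D^\top=\Theta D^\top+(\hat\Theta-\Theta)D^\top+\hat\Theta(\hat D-D)^\top$ in the first term and $X=(X-\hat D)+\hat D$ in the second. ∎

### A.2. Proof of Theorem 3.2

Under Condition 5 or 6, $\omega_j^2=\sigma^2\theta_j^\top\Sigma_d\theta_j=\sigma^2\Theta_{jj}$, which is bounded away from zero by Condition 3. Hence $\hat\omega_j/\omega_j\to1$ in probability, and Lemma 3.1 and Condition 2 give
$$\frac{\sqrt n(\tilde\beta_j-\beta_j)}{\omega_j}=S_n+o_{\mathrm P}(1),\qquad S_n=\frac1{\sqrt n}\sum_{i=1}^n\xi_i,\qquad\xi_i=\frac{\langle\theta_j,d_i\rangle u_i}{\omega_j}.$$
By Slutsky's lemma and Lévy's continuity theorem, both limits follow once $\mathrm Ee^{\mathrm itS_n}\to e^{-t^2/2}$ for each $t\in\mathbb R$.

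Under either condition, the $\xi_i$ are i.i.d. with mean zero and variance one, and $\mathrm E|u_i|^{2+\nu}=O(1)$; under Condition 5, take $\nu=1$. The factor $\langle\theta_j,d_i\rangle=\langle A\theta_j,z_i\rangle$ has sub-Gaussian norm at most $\tau_z\|A\theta_j\|_1\le\tau_zm_Am_\Theta$, so each of its moments is bounded. Fix $\kappa$ with $2<\kappa<\min(3,2+\nu)$. Hölder's inequality gives $\mathrm E|\xi_1|^\kappa=O(1)$, and then (1.1) gives
$$\mathrm Ee^{\mathrm itS_n}=\Big(1-\frac{t^2}{2n}+O(n^{-\kappa/2})\Big)^n\longrightarrow e^{-t^2/2}.\qquad∎$$

### A.3. Proof of Proposition 3.3

The first paragraph of Section A.2 uses neither Assumption 2.1 nor Assumption 2.2. For (i) and (ii), it therefore suffices to show that $\mathrm Ee^{\mathrm itS_n}\to e^{-t^2/2}$. Put $w_i=\langle\theta_j,d_i\rangle^2/\Theta_{jj}$ and $\bar w=n^{-1}\sum_iw_i$. Then $\mathrm Ew_i=1$, and Conditions 1, 3 and 4 give
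$$|\bar w-1|\le m_\Theta^2\|\bar\Sigma_d-\Sigma_d\|_\infty/\vartheta=o_{\mathrm P}(1).$$

(i) Given $Z$, the sum $S_n$ is $\mathcal N(0,\bar w)$. By bounded convergence, $\mathrm Ee^{\mathrm itS_n}=\mathrm Ee^{-t^2\bar w/2}\to e^{-t^2/2}$.

(ii) By Jensen's inequality, we may assume $\nu\le1$. Write $w=w_1$. Independence and bounded convergence give $(\mathrm Ee^{-w/n})^n=\mathrm Ee^{-\bar w}\to e^{-1}$. Taking logarithms shows that $n\mathrm E[1-e^{-w/n}]\to1=\mathrm Ew$. Since $e^{-x}-1+x\ge x\min(1,x)/3$ for $x\ge0$, it follows that
$$\mathrm E[w\min(1,w/n)]\le3n\,\mathrm E[e^{-w/n}-1+w/n]\to0.$$
Now condition on $z_1$ and apply (1.1), with $\kappa=2$ if $w>n$ and $\kappa=2+\nu$ otherwise. For fixed $t$, this gives
$$n\Big|\mathrm Ee^{\mathrm it\xi_1/\sqrt n}-1+\frac{t^2}{2n}\Big|\lesssim\mathrm E\big[w\min(1,w/n)^{\nu/2}\big]\le\big(\mathrm E[w\min(1,w/n)]\big)^{\nu/2}\to0.$$
The second inequality is Jensen's for the probability measure $w\,d\mathrm P$. Thus $\mathrm Ee^{\mathrm itS_n}=(1-t^2/(2n)+o(1/n))^n\to e^{-t^2/2}$.

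(iii) Let $n\ge3$, $L=\log n$ and $\pi_n=\sqrt L/n$. Take $p_x=p_z=1$, $A=1$ and $\beta=0$. Let the $v_i$ be i.i.d. standard normal and independent of the i.i.d. pairs $(z_i,u_i)$, which are drawn as follows, with independent fair signs.

* With probability $1-\pi_n$, set $z_i=0$ and $u_i=\pm1$.
* With probability $\pi_n$, set $z_i=\pm\pi_n^{-1/2}$. Then set $u_i=\pm\sqrt L$ with probability $1/L$, and $u_i=0$ otherwise.

We have $\Sigma_d=\Theta=1$, so Conditions 3 and 4 hold. Condition 1 holds because $\operatorname{Var}\bar\Sigma_d\le1/(n\pi_n)=L^{-1/2}$. Further, $\mathrm E[u_i|z_i]=0$ and $\mathrm E[u_i^2|z_i]=1$, and 6(a) holds because $\pi_n\to0$. Finally, $\mathrm Ee^{u_i^2}\le e+n\pi_n/L\le e+1$, so the noise is uniformly sub-Gaussian and 6(b) holds.

However, $\mathrm P\{Z^\top u\ne0\}\le n\pi_n/L\to0$. When $Z^\top u=0$, we have $\hat D^\top y=\hat AZ^\top u=0$, so the second-stage Lasso returns $\hat\beta=0=\beta$. On this event all four remainders vanish and $\tilde\beta=\beta$, whatever $\hat A$ and $\hat\Theta$ are. Thus Condition 2 holds, but the standardized update equals zero w.p.a.1. ∎

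## B. Materials required for Section 4

Throughout, we work on the intersection of (4.1) with the events in Assumptions 4.1(d) and 4.2 that are being assumed. This intersection occurs w.p.a.1.

### B.1. Proof of Lemma 4.3

Consider any Lasso estimator $\hat\gamma$ with design $W$, response $W\gamma+h$ and penalty $\rho$. Put $G=W^\top W/n$, $\delta=\hat\gamma-\gamma$ and $S=\operatorname{supp}\gamma$. The optimality conditions read
$$W^\top h/n-G\delta=\rho g,\qquad\|g\|_\infty\le1,\qquad g_l\hat\gamma_l=|\hat\gamma_l|\text{ for all }l.$$
The left side of the first equation is $W^\top/n$ times the residual, which proves (4.2). Since $\delta_l=\hat\gamma_l$ off $S$, we also have $g^\top\delta\ge\|\delta\|_1-2\|\delta_S\|_1$. Therefore, if $\|W^\top h/n\|_\infty\le(1-\eta')\rho$ for some $\eta'>0$, then
$$\delta^\top G\delta+\eta'\rho\|\delta\|_1\le2\rho\|\delta_S\|_1\qquad\text{and}\qquad\|G\delta\|_\infty\le2\rho.\tag{B.1}$$

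*First stage.* Take $W=Z$, $h=v^k$, $\rho=r_k$ and $\eta'=1/2$, as (4.1) and Assumption 4.2(a) allow. By (B.1), $\|\delta\|_1\le4\|\delta_S\|_1$, so Assumption 4.1(d) applies and
$$\tfrac12r_k\|\delta\|_1\le2r_k\|\delta_S\|_1-\phi^2\|\delta_S\|_1^2/s_A\le s_Ar_k^2/\phi^2.$$
This is the first bound. Since $s_A\lambda\to0$, it implies $\|\hat A\|_{L_1}\le(1+\eta)m_A$ for large $n$.

*Second stage.* Take $W=\hat D$, $h=u+(X-\hat D)\beta$ and $\rho=r_\beta$. By (4.1), (4.2) and Assumption 4.2(b),
$$\|\hat D^\top h/n\|_\infty\le\|\hat A\|_{L_1}(c_0\lambda+m_\beta r)\le(1+\eta)(1-2\eta)r_\beta\le(1-\eta)r_\beta.$$
So (B.1) holds with $\eta'=\eta$. The identity $\delta=\Theta\hat\Sigma_d\delta+(I-\Theta\hat\Sigma_d)\delta$ and Assumption 4.2(c) then give
$$\eta\|\delta\|_1\le2s_\beta\|\delta\|_\infty\le2s_\beta\big(2m_\Theta r_\beta+\mu\|\delta\|_1\big).$$
Since $4s_\beta\mu\le\eta$ w.p.a.1, the second bound follows.

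*Precision matrix.* By Assumption 4.2(c), $\theta_j$ is feasible for the program that defines $\hat\theta_j$. Also,
$$\hat\theta_j-\theta_j=\Theta(\hat\Sigma_d\hat\theta_j-e_j)+(I-\Theta\hat\Sigma_d)\hat\theta_j.$$
Hence
$$\|\hat\theta_j\|_1\le\|\theta_j\|_1\le m_\Theta\qquad\text{and}\qquad\|\hat\theta_j-\theta_j\|_\infty\le2m_\Theta\mu.\tag{B.2}$$
For real $a,b$, the triangle inequality gives $|b-a|\le|b|-|a|+2\min(|a|,|b-a|)$. Apply this with $a=\Theta_{jk}$ and $b=\hat\Theta_{jk}$, sum over $k$, and use (B.2):
$$\|\hat\theta_j-\theta_j\|_1\le2\sum_k\min(|\Theta_{jk}|,2m_\Theta\mu)\le2s_\Theta(2m_\Theta\mu)^{1-q}.\qquad∎$$

### B.2. Proof of Lemma 4.4

We have $\sqrt n\lambda\to\infty$ and $r_\beta\gtrsim\lambda$. Thus (4.3) forces $s_A\lambda$, $s_\beta\mu$ and $s_\beta r_\beta$ to vanish in probability, and Lemma 4.3 applies. Combining it with (4.1), (4.2), (B.2) and the constraint on $\hat\theta_j$, we obtain, w.p.a.1,
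$$\begin{aligned}\|f_1\|_\infty&\le\sqrt n\,\max_j\|\hat\theta_j-\theta_j\|_1\,m_Ac_0\lambda&&\lesssim\sqrt n\,s_\Theta\mu^{1-q}\lambda,\\ \|f_2\|_\infty&\le\sqrt n\,m_\Theta\|\hat A-A\|_{L_1}c_0\lambda&&\lesssim\sqrt n\,s_A\lambda^2,\\ \|f_3\|_\infty&\le\sqrt n\,m_\Theta\|\hat A\|_{L_1}r\,\|\hat\beta-\beta\|_1&&\lesssim\sqrt n\,\lambda s_\beta r_\beta,\\ \|f_4\|_\infty&\le\sqrt n\,\mu\|\hat\beta-\beta\|_1&&\lesssim\sqrt n\,\mu s_\beta r_\beta.\end{aligned}$$
Each of these vanishes by (4.3).

For the scale factor, (B.2) gives $\hat\Theta_{jj}=\Theta_{jj}+o_{\mathrm P}(1)$. Moreover,
$$\big|\,\|y-X\hat\beta\|_2-\|u\|_2\big|\le\max_k\|x^k\|_2\,\|\hat\beta-\beta\|_1,$$
so Lemmas 4.3 and C.1 give $\|y-X\hat\beta\|_2/\sqrt n=\sigma+o_{\mathrm P}(1)$. Since $\sigma$ and $\Theta_{jj}$ are bounded and $\omega_j=\sigma\Theta_{jj}^{1/2}$, the claim follows. ∎

### B.3. Proof of Corollary 4.5

By Theorem 3.2 and Lemma 4.4, it suffices to check Assumption 4.2 and (4.3). In both cases the growth condition implies $s_A\lambda\to0$.

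(i) Assumption 2.2 bounds $\|\Sigma_z\|_\infty$ from above, and
$$1=(\Theta A^\top\Sigma_zA)_{jj}\le m_\Theta m_A^2\|\Sigma_z\|_\infty$$
bounds it from below. By (4.1), $\|\hat\Sigma_z\|_\infty$ therefore lies between two positive constants for large $n$. Sufficiently large $c_k$ and $c_u$ then give Assumption 4.2(a) and $r_\beta\ge m_A(m_\beta r+2c_0\lambda)$. Because $r\le C\lambda$, Assumption 4.2(b) holds with $1-2\eta=(m_\beta C+c_0)/(m_\beta C+2c_0)$. Finally, $r_\beta\lesssim s_A\lambda$, so the growth condition implies (4.3).

(ii) Assumptions 4.2(a) and (b) and condition (4.3) are immediate. The first bound of Lemma 4.3 gives $\|\hat A\|_{L_1}\le2m_A$ for large $n$. To check Assumption 4.2(c), put
$$\Delta=Z^\top(\hat D-D)/n=Z^\top V/n-Z^\top(X-\hat D)/n.$$
By (4.1) and (4.2), $\|\Delta\|_\infty\le3r/2$. Moreover,
$$\hat\Sigma_d-\Sigma_d=A^\top(\hat\Sigma_z-\Sigma_z)A+\hat A^\top\Delta+\Delta^\top A.$$
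Hence
$$\|\Theta\hat\Sigma_d-I\|_\infty\le m_\Theta\|\hat\Sigma_d-\Sigma_d\|_\infty\le m_\Theta\big(m_A^2c_0\lambda+\tfrac92m_Ar\big)\le\mu.\qquad∎$$

## C. Technical lemma

**Lemma C.1 (Concentration).** Under Assumptions 2.1, 2.2 and 4.1(a), there is a constant $c_0$ such that (4.1) holds w.p.a.1. Moreover, $\max_k\|x^k\|_2^2/n=O_{\mathrm P}(1)$ and $(\|u\|_2^2-\mathrm E\|u\|_2^2)/n=o_{\mathrm P}(1)$.

*Proof.* Bernstein's inequality [17, Corollary 5.17] states that independent centered variables $\chi_i$ with $\|\chi_i\|_{\psi_1}\le K$ satisfy
$$\mathrm P\Big\{\Big|\frac1n\sum_{i=1}^n\chi_i\Big|\ge t\Big\}\le2\exp\big(-cn\min(t^2/K^2,\,t/K)\big)\qquad(t>0),$$
where $c>0$ is an absolute constant.

Each of $z_{il}v_{ik}$, $z_{il}u_i$, $z_{il}z_{im}$, $x_{ik}^2$ and $u_i^2$ is a product of two variables with bounded $\psi_2$ norms. It therefore has bounded mean and, after centering, bounded $\psi_1$ norm. The first two kinds of product already have mean zero.

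There are at most $5p_z^2$ corresponding averages. Since $\lambda\to0$, for large $n$ the probability that any of them deviates from its mean by $c_0\lambda$ or more is at most $10\,p_z^{2-cc_0^2/K^2}$. This tends to zero when $c_0$ is large enough. ∎
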